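# Which Preferences Can Be Reliably Revealed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Minimum Mistakes estimator of Ugarte (2023) is consistent when revealed preferences are *reliable*: between any two ranked regions of the consumption space, correct comparisons are more likely than wrong ones. We ask for which preferences this is possible under linear budgets, allowing any distribution of budgets and any pattern of errors. With two goods, it is possible if and only if the preference is single-peaked or single-dipped on each line. With more goods, every indifference surface must be convex, concave, or a quadric. Convexity is then no longer enough: reliability is impossible for risk-averse maxmin expected utility and for a Baire-generic concave utility. For analytic preferences with nonzero Gaussian curvature, the three shapes are also locally sufficient.

*Error is the price which we pay for progress.*

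A. N. Whitehead, *Process and Reality*

# 1 Introduction

Since Afriat (1967), it has been known that finitely many optimal choices from linear budgets cannot contradict convexity. It is therefore attractive to estimate preferences without assuming it. Ugarte (2023) does so for an agent who makes mistakes. His Minimum Mistakes (MM) estimator selects a preference that contradicts as few direct revealed preferences as possible. Its consistency rests on one behavioral hypothesis, his Assumption 4. If every bundle in one open set is better than every bundle in another, two choices from these sets must be more likely to reveal the correct ranking than the opposite one. We call this property *reliability*.

Reliability is stated as a joint condition on budgets, errors, and the preference. This paper asks what it implies about the preference alone. We call a preference *admissible* if some distribution of linear budgets and choices is reliable for it. Since we are free to design both the experiment and the agent's errors, one might expect every well-behaved preference to be admissible. We find instead strong restrictions on shape.

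First, an admissible preference must be single-peaked or single-dipped on each line. With two goods this condition is also sufficient, so every convex preference is admissible.

Second, with any number of goods, an indifference surface that is neither convex nor concave must lie on a quadric. No smoothness is assumed, and saddle-shaped quadrics do occur.

Third, with three or more goods, most convex preferences are inadmissible. A polyhedral kink is possible only if it continues as a flat ridge across the whole consumption space. This excludes standard models of ambiguity aversion, as well as Afriat's piecewise linear utilities whenever three independent pieces meet. We deduce that a generic concave utility is inadmissible on every open set.

Finally, we give an exact local characterization for analytic preferences with nonzero Gaussian curvature.

### 1.1 Related Literature

Mas-Colell (1977, 1978) recovers preferences from error-free demand. Apesteguia and Ballester (2015) allow for errors with finitely many alternatives, and Chambers et al. (2021, 2023) do so with binary menus. With binary menus, the analogue of reliability asks that the better option be chosen with probability above one half. This does not restrict the preference, because an error-free agent satisfies it. Ugarte (2023), the closest paper to ours, carries the condition over to budget sets. To our knowledge, the preferences compatible with his version have not been studied.

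Quah and Tang (2026) characterize the finite data sets that a convex preference can rationalize. Crawford and Tian (2026) study how the empirical content of revealed preference tests varies with the number of goods. Both papers concern restrictions that preferences place on data. We derive restrictions that a statistical hypothesis places on the preference.

The geometric step in Theorem 2 is a version, for graphs in any dimension, of Marchaud's (1936) result that surfaces of order two are convex or ruled quadrics (see also Buekenhout, 1969). We prove the version we need, using the classical argument on doubly ruled surfaces. The use of Baire category in convexity goes back to Klee (1959). Theorem 5 uses Helgason's (1965) support theorem and Ehrenpreis's cutoff functions (see Hörmander, 1983, Chapter 1).

Section 2 sets out the model. Section 3 studies preferences along lines and settles the case of two goods. Section 4 treats three or more goods, and Section 5 discusses the scope of the results. Proofs are in the appendices.

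# 2 Setup

### 2.1 Choice Environment

There are $K\ge2$ goods, and bundles lie in $\mathbb R^K_+$. We write $\mathbf 1$ for the vector of ones and $\Sigma=\{p\ge0:p\cdot\mathbf 1=1\}$ for the price simplex. An observation is a pair $(p,x)$ with $p\in\Sigma$ and $p\gg0$. It records that $x\neq0$ was chosen from $\{y\ge 0:p\cdot y\le p\cdot x\}$. As usual, $x\succsim^Dy$ means $p\cdot y\le p\cdot x$, and $x\succ^Dy$ means $p\cdot y<p\cdot x$.

### 2.2 Preferences

A preference $\succsim$ is complete, transitive, continuous, and strictly increasing in each good. We let $u$ be a continuous utility for it. The preference is *convex* if its upper contour sets are convex. Its *supporting prices* at $z$ are
$$\Pi(z)=\{p\in\Sigma:\ p\cdot x\ge p\cdot z\text{ for all }x\succsim z\}.$$

**Definition 1.** A preference satisfies the *line condition* if, on each line segment, $u$ is quasiconcave (single-peaked) or quasiconvex (single-dipped). Which of the two holds may depend on the segment.

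### 2.3 Data Generating Process

Observations are independent draws from a probability measure $\mu$. Let $(p,x)$ and $(p',y)$ be two draws. We write $A\succ B$ if every bundle in $A$ is strictly preferred to every bundle in $B$.

**Definition 2.** Let $\Omega\subset\mathbb R^K_{++}$ be open. The process $\mu$ is *reliable* on $\Omega$ if, for all nonempty open $A,B\subset\Omega$ with $A\succ B$,
$$\mu^2(x\in A,\ y\in B,\ x\succ^Dy)>\mu^2(x\in A,\ y\in B,\ y\succsim^Dx).\tag{1}$$
The preference is *admissible* on $\Omega$ if such a process exists. When $\Omega$ is not mentioned, it is $\mathbb R^K_{++}$.

Under reliability, choices fall in each nonempty open $A\subset\Omega$ with positive probability. Let $\nu_A$ be the distribution of prices conditional on this event. Since $y\succsim^Dx$ fails exactly when $p'\cdot(x-y)>0$, inequality (1) is equivalent to
$$\Pr\big(p\cdot(x-y)>0\big)+\Pr\big(p'\cdot(x-y)>0\big)>1,\tag{2}$$
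where both probabilities are conditional on $x\in A$ and $y\in B$.

To construct a reliable process, we draw $x$ from any positive density on $\Omega$ and then draw a strictly positive price from a distribution $\nu_x$. By (2), it is enough that
$$(\nu_x+\nu_y)\{p:p\cdot(x-y)>0\}>1\quad\text{for almost all }(x,y)\text{ with }x\succ y.\tag{3}$$
These processes give probability zero to the boundary of the orthant and to indifferences. When $\Omega=\mathbb R^K_{++}$, they therefore satisfy Assumptions 4 and 5 of Ugarte (2023) as stated there.

*Remark 1.* An agent who exactly maximizes a strictly convex preference is never reliable. Choose small open sets $A\succ B$ such that $(x+y)/2\succ x$ for all $x\in A$ and $y\in B$. Such an $x$ is never chosen when $y$ is affordable, so the left side of (1) is zero. For these preferences, reliability requires errors.

# 3 Preferences along Lines

The first result identifies the admissible preferences over two goods.

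**Theorem 1.** *Every admissible preference satisfies the line condition. If $K=2$, every preference that satisfies the line condition is admissible.*

The proof is in Appendix A. The reason for necessity is that a budget cannot distinguish among bundles lying in the same direction from the choice. On a given line, a choice is revealed strictly preferred either to all the bundles on one side of it or to none of them. If utility rises, falls, and rises again, this makes four instances of (1) incompatible.

For example, consider an agent who would take either side of a small fair bet but neither side of a large one, a pattern discussed by Markowitz (1952). The line of fair bets violates Definition 1. No distribution of budgets and errors makes her revealed preferences reliable.

# 4 Three or More Goods

### 4.1 Indifference Surfaces

With three goods, an indifference surface can curve upward in one direction and downward in another. The line condition leaves very few such surfaces. A *quadric* is the zero set of a polynomial of degree two.

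**Theorem 2.** *Let $\succsim$ be admissible and $z\gg0$. Then $\{x:x\succsim z\}$ is convex, or $\{x:z\succsim x\}$ is convex, or $\{x:x\sim z\}$ is contained in a quadric.*

The next result shows that none of the three cases can be dropped. The proofs are in Appendices B and C.

**Proposition 1.** *If $M$ is a symmetric matrix with entries in $[1,2]$, the preference represented by $x^\top Mx$ is admissible.*

The utility $2(\mathbf 1\cdot x)^2-x\cdot x$ has convex upper contour sets, and $(\mathbf 1\cdot x)^2+x\cdot x$ has convex lower contour sets. For $(\mathbf 1\cdot x)^2+x_1^2+2x_2x_3$, neither contour set at $\mathbf 1$ is convex. Indeed, $\mathbf 1$ is a strict maximum in the direction $(0,1,-1,0,\dots,0)$ and a strict minimum in the direction $(2,-1,-1,0,\dots,0)$.

### 4.2 Convex Preferences

Convex preferences satisfy the line condition. With three goods they face a further obstruction, proved in Appendix D.

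**Theorem 3.** *Let $K\ge3$, let $\succsim$ be convex and admissible, and let $z\gg0$. If $\Pi(z)$ is a polytope with more than one point, then it is a segment $[p^0,p^1]$. Moreover, every bundle that costs the same as $z$ at both $p^0$ and $p^1$ is indifferent to $z$.*

Comparisons across a ridge force the prices observed near it to concentrate on a line in $\Sigma$. With two goods, that line is the whole simplex. With three or more, such prices give no information about movements along the ridge.

**Corollary 1.** *The following utilities are admissible if $K=2$. If $K\ge3$, they are inadmissible in the cases indicated.*

1. *Maxmin expected utility $\min_{\pi\in\mathcal C}\sum_k\pi_kv(x_k)$, where $\mathcal C$ is a polytope of strictly positive priors and $v$ is increasing, strictly concave, and differentiable. It is inadmissible whenever $\mathcal C$ is not a singleton.*
2. *Afriat utility $\min_{i\le N}(a_i+q^i\cdot x)$, where $q^i\gg0$. It is inadmissible whenever three pieces with linearly independent $q^i$ attain the minimum at an interior bundle.*

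The first family is due to Gilboa and Schmeidler (1989). Preferences of this kind are among those estimated by Ahn et al. (2014), whose subjects form one of Ugarte's three-good samples.

The obstruction extends well beyond kinked preferences. Fix $0<\kappa_0<\kappa_1$. Let $\mathcal U$ be the set of concave functions $u$ on $\mathbb R^K_+$ with $u(0)=0$ and
$$\kappa_0\,\mathbf 1\cdot d\le u(x+d)-u(x)\le\kappa_1\,\mathbf 1\cdot d\qquad\text{for all }x,d\ge0.$$
This set is convex, and it is compact and metrizable under locally uniform convergence. Its members are uniformly Lipschitzian and uniformly regular, so it meets Ugarte's requirements on the space of preferences. A subset is *meager* if it is a countable union of nowhere dense sets. By Baire's theorem, the complement of a meager set is dense.

**Theorem 4.** *If $K=2$, every $u\in\mathcal U$ is admissible. If $K\ge3$, the set of $u\in\mathcal U$ that are admissible on at least one nonempty open set is meager.*

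The proof is in Appendix E. It also shows that the generic inadmissible utility is strictly concave and differentiable in the interior.

### 4.3 Analytic Preferences

For analytic preferences, the shapes in Theorem 2 are the only local restriction at points of nonzero Gaussian curvature. The proof is in Appendix F.

**Theorem 5.** *Let $K\ge3$, and let $u$ be real-analytic near $z\gg0$ with $\nabla u(z)\gg0$. Suppose the restriction $H$ of its Hessian at $z$ to $\nabla u(z)^\perp$ is nonsingular. Then the preference is admissible on some neighborhood of $z$ if and only if at least one of the following holds:*

1. *$H$ is definite;*
2. *on some neighborhood of $z$, each indifference surface is contained in a quadric.*

# 5 Concluding Remarks

Reliability is a mild hypothesis with binary menus, but with linear budgets it restricts the preference itself. The restriction is much more severe with three goods than with two. Ugarte (2023) finds that the MM estimator compares best with its benchmark in three-good experiments, and he suggests consistency as an explanation. Our results show that this is where the existing consistency guarantee is most limited.

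The results concern the hypothesis, and they do not show that the estimator is inconsistent whenever it fails. Our classification for $K\ge3$ is also incomplete. For instance, $\sum_k\sqrt{x_k}$ is admissible near every interior bundle, but we do not know whether it is admissible on the whole orthant.

# A Proof of Theorem 1

**Lemma 1.** *Let $\mu$ be reliable on $\Omega$, and let $x^1\succ\dots\succ x^m$ lie in $\Omega$. There are nonempty open sets $A_1,\dots,A_m\subset\Omega$, with $x^1\in A_1$, such that*
$$(\nu_A+\nu_B)\{p\cdot(x^i-x^j)>0\}>1$$
*whenever $i<j$ and $A\subset A_i$, $B\subset A_j$ are nonempty and open.*

*Proof.* Let $A_i$ be the open cube with side $h$ and center $x^i+(i-1)h\mathbf 1$. For small $h$, these cubes lie in $\Omega$, and $A_i\succ A_j$ for $i<j$. If $x\in A_i$ and $y\in A_j$, then $x-y\le x^i-x^j$. The claim follows from (2). □

**Lemma 2.** *A preference that is admissible on a convex open set satisfies the line condition on that set.*

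*Proof.* Suppose $\phi(t)=u(x+td)$ is neither quasiconcave nor quasiconvex. Then there are two triples of points, one with its middle value strictly lowest and one with its middle value strictly highest. List the values at these points in order, deleting consecutive repetitions. The resulting sequence has at least three monotone runs.

Replacing $d$ by $-d$ if necessary, we obtain $t_1<t_2<t_3<t_4$ with $\phi(t_1)<\phi(t_2)>\phi(t_3)<\phi(t_4)$. By the intermediate value theorem, we can move $t_1$ toward $t_2$ and $t_4$ toward $t_3$ so that
$$\phi(t_3)<\phi(t_4)<\phi(t_1)<\phi(t_2).$$
Apply Lemma 1 to these four bundles. Let $\nu_i$ be the price distribution conditional on the set attached to $x+t_id$. Then
$$(\nu_2+\nu_1)\{p\cdot d>0\}>1,\qquad(\nu_4+\nu_3)\{p\cdot d>0\}>1,$$
$$(\nu_1+\nu_4)\{p\cdot d<0\}>1,\qquad(\nu_2+\nu_3)\{p\cdot d<0\}>1.$$
The left sides add up to at most four, a contradiction. □

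*Proof of Theorem 1.* A violation of the line condition survives a small shift into the interior, so necessity follows from Lemma 2. Now let $K=2$ and assume the line condition.

*Step 1: a score.* For $x\gg0$ and $\theta\in(0,1)$, put $d_\theta=(\theta,\theta-1)$. The line $x+td_\theta$ meets the orthant in a segment with left endpoint $l$ and right endpoint $r$. On this segment let $\phi(t)=u(x+td_\theta)-u(x)$, with positive and negative parts $\phi^+,\phi^-\ge0$. Define
$$\beta(x,\theta)=\begin{cases}-\infty&\text{(i) if }u(l)>u(x)>u(r),\\ \int\operatorname{sgn}(t)\,\phi^+(t)\,dt&\text{(ii) if }u(x)>\max\{u(l),u(r)\},\\ -\int\operatorname{sgn}(t)\,\phi^-(t)\,dt&\text{(iii) if }u(x)<\min\{u(l),u(r)\},\\ +\infty&\text{(iv) if }u(l)<u(x)<u(r).\end{cases}$$
As $\theta$ rises, $u(l)$ strictly falls and $u(r)$ strictly rises. Hence $\beta(x,\cdot)$ is undefined at no more than two points. The cases that occur appear in this order: (i), then at most one of (ii) and (iii), then (iv).

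We claim that $\beta(x,\cdot)$ is nondecreasing. Raising $\theta$ raises $\phi(t)$ for $t>0$ and lowers it for $t<0$. It also extends the range of positive $t$ and shortens the range of negative $t$. This proves the claim within case (ii). Within case (iii), a value of $t$ that belongs to only one of the two segments gives a bundle dominating an endpoint of the other. There $\phi^-=0$, so the change of range has no effect and the claim follows.

As $\theta\to1$, we have $u(l)\to u(0,x_2)<u(x)$, so eventually case (ii) or (iv) applies. If (ii) persists, its integral over $t<0$ stays bounded. Its integral over $t>0$ increases to
$$\int_0^\infty[u(x_1+t,x_2)-u(x)]\,dt=\infty.$$
Thus $\beta\to+\infty$. Symmetrically, $\beta\to-\infty$ as $\theta\to0$.

*Step 2: prices.* Let $\Lambda(s)=1/(1+e^{-s})$. By Step 1, the right-continuous version of $\Lambda(\beta(x,\cdot))$ is a distribution function on $(0,1)$. It is Borel measurable in $x$. Draw $q$ from it, and let $\nu_x$ be the law of $p=(1-q,q)$. Since $p\cdot d_\theta=\theta-q$,
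$$\nu_x\{p\cdot d_\theta>0\}=\Lambda(\beta(x,\theta)),\qquad\nu_x\{p\cdot d_\theta<0\}=\Lambda(-\beta(x,\theta))$$
for all but countably many $\theta$. By Fubini's theorem, we may ignore pairs of bundles whose direction is exceptional for either bundle.

*Step 3: reliability.* Let $y\succ x$. If $y\ge x$, then (3) is immediate. Otherwise $y-x$ is a multiple of some $d_\theta$. Reversing the orientation of a line changes the sign of $\beta$, so we may assume that $y$ lies to the right of $x$. We must show that $\beta(x,\theta)>-\beta(y,\theta)$.

Suppose $u$ is quasiconcave on the segment. Then $u\le u(x)$ to the left of $x$, so $u(l)<u(x)<u(y)$. Each bundle is therefore in case (ii) or (iv). We are done if either is in case (iv). Otherwise, integrating along the segment,
$$\beta(x,\theta)=\int(u-u(x))^+dt>\int(u-u(y))^+dt\ge|\beta(y,\theta)|.$$

Suppose instead that $u$ is quasiconvex. Then $u\ge u(y)$ to the right of $y$, so each bundle is in case (iii) or (iv). Again we are done unless both are in case (iii). In that case
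$$\beta(y,\theta)=\int(u(y)-u)^+dt>\int(u(x)-u)^+dt\ge|\beta(x,\theta)|.\qquad\square$$

# B Proof of Theorem 2

**Lemma 3.** *Let $g$ be continuous on an open interval and neither convex nor concave. There is an affine function $\ell$ such that $g-\ell$ has strictly alternating signs at four points. These points can be chosen in a fixed compact interval with $|g-\ell|$ arbitrarily small.*

*Proof.* Interpolate $g$ linearly at finitely many points that witness both failures. Merge consecutive pieces of equal slope. The slopes are not monotone, so some piece has a slope strictly above, or strictly below, those of both its neighbors. Replacing $g$ by $-g$ if necessary, assume the former.

Let $\ell$ extend that piece. At the four nodes of the three pieces, $g-\ell$ has signs $+,0,0,-$. Slightly lowering the slope of $\ell$ about the midpoint of the middle piece gives $+,-,+,-$. Finally, move each point toward an adjacent zero of $g-\ell$ between the outer nodes. □

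A *chord* of an open convex set is its intersection with a line.

**Lemma 4.** *Let $g$ be locally Lipschitz on an open convex set $D\subset\mathbb R^n$, and convex or concave on each chord. If $g$ is neither convex nor concave on $D$, its graph lies on a quadric.*

*Proof.* Call a chord *positive* if $g$ is convex and not affine on it, and *negative* if $g$ is concave and not affine on it. Both kinds exist. Each property persists under small movements of the chord, because it is witnessed by a strict midpoint inequality. Let $D^+$ and $D^-$ be the unions of the positive and the negative chords. Both sets are open.

*Step 1: $W=D^+\cap D^-$ is nonempty.* Otherwise $g$ is affine on every chord that meets both sets. Near any point of $D^+$, it is then affine along an open set of directions, so its distributional Hessian vanishes there. Thus $g$ is locally affine on $D^+$. This is impossible, because $D^+$ contains a positive chord.

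*Step 2: $g$ is not affine on any ball in $W$.* Otherwise, after translating and subtracting an affine function, $g=0$ on a ball around $0\in W$. The positive and negative chords through $0$ contain points $a,b$ with $g(a)>0>g(b)$. Pick $c\in[a,b]$ with $g(c)=0$.

A convex or concave function of one variable that vanishes on an interval has a convex zero set and cannot take both signs. Hence $g=0$ on the convex hull of $c$ and the ball. This hull is a neighborhood of $\lambda c$ for $0<\lambda<1$. For $\lambda$ near one, $g$ then vanishes on a subinterval of $[\lambda a,\lambda b]$ and takes both signs on that segment, a contradiction.

*Step 3: a piece of quadric when $n=2$.* Fix a point of $W$. For a small disc $W'\subset W$ around it, there are two open arcs of unoriented directions such that the chords through $W'$ are positive for the first arc and negative for the second. The remaining directions form two disjoint compact arcs. By connectedness, each point of $W'$ lies on two chords on which $g$ is affine, one with a direction in each compact arc.

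The graphs over these chords extend to two families $\mathcal L_1,\mathcal L_2$ of lines in projective three-space. If $W'$ is small enough, chords of different families cross within $D$. Hence every line of $\mathcal L_1$ meets every line of $\mathcal L_2$.

Suppose two distinct lines of $\mathcal L_1$ meet at a point $c$ and span a plane $F$. Every line of $\mathcal L_2$ then passes through $c$ or lies in $F$. Let $\Gamma$ be the part of the graph over $W'$ outside $F$. By Step 2, $\Gamma$ is nonempty and not planar. So $\mathcal L_2$ contains three noncoplanar lines through $c$, and every line of $\mathcal L_1$, which meets all three, passes through $c$. The two lines through a point of $\Gamma$ then coincide, a contradiction.

The lines of $\mathcal L_1$ are therefore pairwise skew. Three of them lie on a smooth doubly ruled quadric $Q$, which contains every line meeting all three. Thus $Q$ contains the graph over $W'$.

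*Step 4: the whole graph when $n=2$.* Write $\hat\xi=(\xi,g(\xi))$, and let $G$ be the interior of $\{\xi\in D:\hat\xi\in Q\}$. For $\xi\in G$, invariance of domain shows that the graph coincides with $Q$ near $\hat\xi$. The tangent plane is not vertical, since $g$ is locally Lipschitz. So $g$ is analytic near $\xi$, with an indefinite Hessian whose null directions are the projections of the two rulings.

The chord through $\xi$ in a null direction is a limit of positive chords and also of negative ones, so $g$ is affine on it. The part of either ruling through $\hat\xi$ that lies over $D$ is therefore in the graph. The same holds for nearby rulings, and these fill a neighborhood in $Q$ of each point of that part. By invariance of domain again, the entire chord lies in $G$.

Now let $\eta\in D$ be in the closure of $G$, so that $\hat\eta\in Q$. For $\xi\in G$ near $\eta$, a ruling through $\hat\xi$ meets a ruling through $\hat\eta$ at a point near $\hat\eta$. Applying the previous paragraph twice gives $\eta\in G$. Since $D$ is connected, $G=D$.

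*Step 5: $n>2$.* Normalize so that $0\in W$ and $g(0)=0$. Let $V^+$ and $V^-$ be the open cones of vectors that span positive and negative chords through $0$. If a plane $E$ is spanned by $v\in V^+$ and $w\in V^-$, Step 4 applies to $D\cap E$. The graph over $D\cap E$ thus satisfies an equation
$$t+ct^2+t\,m(\xi)+\ell(\xi)+q(\xi)=0,\qquad t=g(\xi),\tag{4}$$
where $m,\ell$ are linear forms and $q$ is a quadratic form on $E$. We can normalize the coefficient of $t$ because the tangent plane is not vertical.

Over a positive or negative chord through $0$, the graph is analytic, hence strictly convex or strictly concave. It therefore lies on only one conic. So for $v\in V^+\cup V^-$, the numbers $c,m(v),\ell(v),q(v)$ do not depend on the plane $E$ containing $v$. Any $v\in V^+$ and $w\in V^-$ share a plane, so $c$ is constant.

Fix $v_0\in V^+$ and choose a basis of $\mathbb R^n$ inside $V^-$. In a small coordinate box around $v_0$, the functions $m,\ell,q$ are polynomials of degree at most two in each coordinate separately. By interpolation they are polynomials, and by homogeneity they are forms of degrees one, one, and two. Extend these forms to $\mathbb R^n$.

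On each plane spanned by $v_0$ and some $w\in V^-$, the extensions agree with the coefficients in (4) on an open set. They therefore agree on the whole plane, and in particular at $w$. So they agree on $V^-$, and the same reasoning then gives agreement on $V^+$. A single equation (4) thus holds for all $\xi\in D$ in the closure of $V^+\cup V^-$.

It remains to show that $V^+\cup V^-$ is dense. Let $H$ be the Hessian form at $0$ of the function defined implicitly by (4). A nondegenerate conic has nonzero curvature, so $H>0$ on $V^+$. If $v$ is in the closure of $V^+$ and $H(v)>0$, then $s\mapsto g(sv)$ has second derivative $H(v)$ at zero, so $v\in V^+$. Thus $V^+=-V^+$ is open and closed in $\{H>0\}$, a set that is connected up to sign. Hence $V^+=\{H>0\}$. Likewise $V^-=\{H<0\}$, and the union is dense. □

*Proof of Theorem 2.* By continuity and monotonicity, it is enough to consider interior bundles. For $x\gg0$, define $g(x)>0$ by $x/g(x)\sim z$. This function is monotone and homogeneous of degree one, hence locally Lipschitz. Let $D$ be the relative interior of the unit simplex. The projective map
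$$x\mapsto(\xi,t)=\Big(\frac{x}{\mathbf 1\cdot x},\frac1{\mathbf 1\cdot x}\Big)$$
sends $\mathbb R^K_{++}$ onto $D\times(0,\infty)$ and preserves segments and quadrics. Bundles better than $z$ are sent below the graph of $g$, and worse bundles are sent above it.

If $g$ were neither convex nor concave on some chord of $D$, Lemma 3 would give four collinear bundles that are alternately better and worse than $z$. This contradicts Theorem 1. By Lemma 4, $g$ is concave, or convex, or has its graph on a quadric. These are the three cases of the theorem. □

# C Proof of Proposition 1

**Lemma 5.** *Let $\pi:\Omega\to\mathbb R^K$ be continuous and $r>0$. Suppose that, for all $x,y\in\Omega$, we have $\pi(x)\gg r\mathbf 1$ and $\|\pi(x)-\pi(y)\|_\infty<2r$, and that $x\succ y$ implies $(\pi(x)+\pi(y))\cdot(x-y)>0$. Then $\succsim$ is admissible on $\Omega$.*

*Proof.* Let $\eta$ be uniform on $[-r,r]^K$, and let $\nu_x$ be the law of $\pi(x)+\eta$ rescaled to lie in $\Sigma$. Given $x\succ y$, put $d=x-y$, $a=\pi(x)\cdot d$, and $b=\pi(y)\cdot d$. By symmetry of $\eta$, the left side of (3) equals
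$$1+\Pr(-b<\eta\cdot d<a).$$
The interval $(-b,a)$ is nonempty. Its midpoint $(a-b)/2$ lies in the interior of $[-r\|d\|_1,r\|d\|_1]$, which is the support of $\eta\cdot d$. So the probability is positive. □

*Proof of Proposition 1.* Let $u(x)=(x^\top Mx)^{1/2}$ and $\pi(x)=Mx/u(x)$. Every coordinate of $\pi$ lies in $[1/\sqrt2,2]$, and
$$(\pi(x)+\pi(y))\cdot(x-y)=(u(x)-u(y))\Big(1+\frac{x^\top My}{u(x)u(y)}\Big).$$
Apply Lemma 5 with $r=2/3$. □

# D Proof of Theorem 3

We use the following weak form of (3):
$$(\nu_x+\nu_y)\{p\cdot(x-y)\ge0\}\ge1.\tag{5}$$
This inequality is preserved when the bundles converge and the measures converge weakly, along sequences or nets. To see this, apply the portmanteau theorem to the closed set $\{p\cdot(x-y)\ge-\delta\}$ and let $\delta\to0$. Recall also that the set of probability measures on $\Sigma$ is weakly compact.

**Lemma 6.** *Let $\succsim$ be admissible on a convex open set $\Omega$. There are probability measures $(\nu_x)_{x\in\Omega}$ on $\Sigma$ with two properties.*

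1. *Inequality (5) holds whenever $x\succsim y$.*
2. *Suppose $z,\ z+d,\ z-\lambda d\in\Omega$, where $\lambda>0$, $z\succ z+d$, and $z\succsim z-\lambda d$. Then there is $c>0$ such that $\nu_x\{p\cdot d\le-c\}\ge c$ for all $x$ near $z$.*

*Proof.* Fix a reliable process. Put $A_k(x)=x+(1/k,2/k)^K$, and let $\nu_x$ be a limit point of $\nu_{A_k(x)}$.

Let $x\succsim y$ and fix a large $k$. For all large $j$ we have $A_k(x)\succ A_j(y)$, and (2) gives
$$(\nu_{A_k(x)}+\nu_{A_j(y)})\{p\cdot(x-y)\ge-2/k\}>1.$$
Letting first $j$ and then $k$ tend to infinity along the chosen subsequences proves the first property.

For the second, put $e=d+\delta\mathbf 1$. For small $\delta>0$, both $z+e$ and $z-\lambda e$ lie in $\Omega$ and are strictly worse than $z$. By continuity there is $s\in(0,1]$ with
$$z\succ z+se\succ z-\lambda e.$$
Apply Lemma 1 to these three bundles. Comparing the last two gives $c_0=\nu_{A_2}\{p\cdot e>0\}>0$. Comparing the first two then gives $\nu_A\{p\cdot e<0\}>c_0$ for every nonempty open $A\subset A_1$. Hence $\nu_x\{p\cdot d\le-\delta\}\ge c_0$ for all $x\in A_1$. □

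**Lemma 7.** *Let $\succsim$ be convex, and let $\Pi(z)$ be a polytope with an edge $[p^0,p^1]$. Let $p^0\cdot e=p^1\cdot e=0$ and $c>0$. There is no family $(\nu_x)$ on a neighborhood of $z$ that satisfies (5) whenever $x\succsim y$ and also satisfies*
$$\int|p\cdot e|\,d\nu_x\ge c\quad\text{for all }x.\tag{6}$$

*Proof.* Suppose such a family exists. Call a set $T\subset\mathbb R^K$ *good* if some family $(\nu_x)_{x\in T}$ satisfies (6) and satisfies (5) for all $x,y\in T$. A piece $S$ of the indifference surface around $z$ is good. Translates and positive dilates of good sets are good.

Goodness also passes to limits. Suppose the sets $T_k$ are good and every $w\in T$ is the limit of a sequence $w_k\in T_k$. By Tychonoff's theorem, the families $(\nu^k_{w_k})_{w\in T}$ have a cluster point, and this shows that $T$ is good.

*Step 1: reduction to a wedge.* Write $S=\{z+\xi+f(\xi)\mathbf 1\}$, where $\xi\perp\mathbf 1$ is small and $f$ is convex. The subgradients of $f$ at zero are the maps $\xi\mapsto-p\cdot\xi$ with $p\in\Pi(z)$. Hence $kf(\xi/k)\to\max_{p\in\Pi(z)}(-p\cdot\xi)$. Taking $T_k=k(S-z)$, we find that the cone
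$$C=\{w:\min_{p\in\Pi(z)}p\cdot w=0\}$$
is good. Choose $w^0\in C$ for which the minimum is attained exactly on $[p^0,p^1]$. Each point of the wedge
$$T=\{w:\min(p^0\cdot w,\ p^1\cdot w)=0\}$$
lies in $C-kw^0$ for all large $k$. So $T$ is good.

*Step 2: a family that is constant on each face.* The families that make $T$ good form a nonempty compact convex set in the product topology. The Markov–Kakutani theorem says that commuting continuous affine self-maps of such a set have a common fixed point. Apply it to the translations of $T$ by vectors orthogonal to $p^0$ and $p^1$. Their common fixed points form a nonempty compact convex set, which positive dilations preserve. A second application gives a family invariant under both groups.

This family is constant on each of the two faces $\{p^0\cdot w=0<p^1\cdot w\}$ and $\{p^1\cdot w=0<p^0\cdot w\}$. Let $\gamma$ be the sum of its two values, a measure of total mass two.

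*Step 3: the support of $\gamma$.* Every $d$ with $p^0\cdot d>0>p^1\cdot d$ is a difference of two points, one from each face. By (5),
$$\gamma\{p\cdot d\ge0\}\ge1\quad\text{and}\quad\gamma\{p\cdot d\le0\}\ge1.$$
Let $\bar p\in\Sigma$ lie outside the span of $p^0$ and $p^1$. Choose $d$ with $p^0\cdot d=1$, $p^1\cdot d=-1$, and $\bar p\cdot d=0$. Apply the first inequality to $d-\frac12\mathbf 1$ and the second to $d+\frac12\mathbf 1$. Together they give $\gamma\{|p\cdot d|<\frac12\}=0$, so $\bar p$ is not in the support of $\gamma$.

Thus $\gamma$ is carried by the span of $p^0$ and $p^1$. It follows that $\int|p\cdot e|\,d\gamma=0$, contradicting (6). □

*Proof of Theorem 3.* Take an edge $[p^0,p^1]$ of $\Pi(z)$, and let $z+e\gg0$ with $p^0\cdot e=p^1\cdot e=0$. Since $p^0$ is a supporting price, $z\succsim z+e$ and $z\succsim z-\lambda e$ for small $\lambda>0$. If $z\succ z+e$, the family in Lemma 6 contradicts Lemma 7. Hence $z+e\sim z$, and this extends to boundary bundles by continuity.

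Every supporting price must then be orthogonal to all such $e$, so it lies in the span of $p^0$ and $p^1$. Therefore $\Pi(z)=[p^0,p^1]$. □

*Proof of Corollary 1.* Both utilities are concave, so Theorem 1 covers $K=2$. For a concave utility, $\Pi(z)$ consists of the normalized supergradients at $z$ (Rockafellar, 1970, Section 23). In the first case $\Pi(\mathbf 1)=\mathcal C$, while strict concavity rules out any segment of indifferent bundles. In the second, $\Pi(z)$ is a polytope of dimension at least two. For $K\ge3$, both contradict Theorem 3. □

# E Proof of Theorem 4

The case $K=2$ follows from Theorem 1, so let $K\ge3$. Let $B$ be an open ball in $\mathbb R^K_{++}$ with rational center and radius, and let $m\in\mathbb N$. Define $\mathcal F(B,m)$ as the set of $u\in\mathcal U$ for which some family $(\nu_x)_{x\in B}$ satisfies (5) whenever $u(x)>u(y)$, and satisfies
$$\int|p\cdot e|\,d\nu_x\ge1/m\quad\text{for all }x\in B\text{ and all unit vectors }e.\tag{7}$$

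*Step 1: $\mathcal F(B,m)$ is closed.* Let $u_k\to u$ with $u_k\in\mathcal F(B,m)$. Take a cluster point of the associated families in the product topology. It satisfies (7). If $u(x)>u(y)$, then $u_k(x)>u_k(y)$ for large $k$, so (5) holds as well.

*Step 2: $\mathcal F(B,m)$ has empty interior.* Given $u\in\mathcal F(B,m)$, replace each $\nu_x$ by a limit point of $\nu_{x+\mathbf 1/k}$. The iterated limit used in Lemma 6 shows that (5) then holds whenever $u(x)\ge u(y)$, and (7) is preserved. Since $K\ge3$, any two prices are orthogonal to a common unit vector. By Lemma 7, $\Pi(z)$ cannot be a nondegenerate segment at any $z\in B$.

Now take any $u\in\mathcal U$ and a point $z\in B$ at which it is differentiable. Choose distinct $q^0,q^1\in[\kappa_0,\kappa_1]^K$ with $q^0\cdot z=q^1\cdot z$. For $0<\varepsilon<1$, the function
$$(1-\varepsilon)u(x)+\varepsilon\min\{q^0\cdot x,\ q^1\cdot x\}$$
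belongs to $\mathcal U$. Its superdifferential at $z$ is a segment. The endpoints are distinct and have the same inner product with $z$, so they are not proportional. This function therefore lies outside $\mathcal F(B,m)$, and it tends to $u$ as $\varepsilon\to0$.

*Step 3: strictly concave utilities.* Suppose $u\in\mathcal U$ is strictly concave and admissible on a ball around $z$. Take the family from Lemma 6 and a price $p^0\in\Pi(z)$. Let $e$ be a unit vector, with its sign chosen so that $p^0\cdot e\le0$. Put $d=e-(p^0\cdot e)\mathbf 1$.

If $d=0$, then $|p\cdot e|$ is a positive constant on $\Sigma$. Otherwise $p^0\cdot d=0$, and strict concavity gives $z\succ z\pm\lambda d$ for small $\lambda>0$. Since $p\cdot e\le p\cdot d$ on $\Sigma$, the second part of Lemma 6 bounds $\int|p\cdot e|\,d\nu_x$ away from zero for $x$ near $z$.

This integral is 1-Lipschitz in $e$. By compactness of the unit sphere, one bound and one neighborhood serve for all $e$. Hence $u$ belongs to some $\mathcal F(B,m)$.

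*Step 4: conclusion.* For each $j\in\mathbb N$, consider the $u\in\mathcal U$ that satisfy the strict midpoint inequality for all pairs in $[0,j]^K$ at distance at least $1/j$. This set is open. It is also dense, since any $u$ can be mixed with $\sum_k[\kappa_0x_k+(\kappa_1-\kappa_0)(1-e^{-x_k})]$. So the utilities that are not strictly concave form a meager set. Together with Steps 1–3, this proves the theorem. □

Differentiability in the interior is also generic. The utilities with a superdifferential of diameter at least $1/j$ somewhere in $[1/j,j]^K$ form a closed set. It has empty interior, because any $u$ is approximated by the smooth functions $\int[u(x+h)-u(h)]\rho(h)\,dh$, where $\rho$ is a smooth density on $\mathbb R^K_{++}$ concentrated near zero.

# F Proof of Theorem 5

Put $n=K-1$. We first show how to prescribe the masses of half-spaces.

**Lemma 8.** *There is a constant $C\ge2$, depending only on $n$, with the following property. For each multi-index $\alpha$ and integer $j\ge0$ such that $k=|\alpha|+j$ is odd, there is a smooth function $h_{\alpha j}$ on $\mathbb R^n$, supported in $\{|q|\le4\}$, with integral zero and $\|h_{\alpha j}\|_\infty\le C^k$, such that*
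$$\int_{q\cdot\omega<s}h_{\alpha j}(q)\,dq=\omega^\alpha s^j\qquad\text{for }|\omega|=1,\ |s|\le3.$$

*Proof.* Let $N=k+n+2$. Convolve the indicator of $[-\frac72,\frac72]$ with $N$ copies of a fixed even smooth density, rescaled to have support in $[-\frac1{2N},\frac1{2N}]$. This gives an even function $\chi$ that equals one on $[-3,3]$ and is supported in $[-4,4]$. Placing one derivative on each factor shows that $\|\chi^{(i)}\|_\infty\le(C_0k)^i$ for $i\le N$. Here and below, the constants depend only on $n$.

Let $\psi(s)=(j!/k!)\,s^k\chi(s)$. Since $\psi'$ is even, $\zeta\mapsto\widehat{\psi'}(|\zeta|)$ is the Fourier transform of a real radial Schwartz function $h$ on $\mathbb R^n$. By the Fourier slice formula, the integral of $h$ over $\{q\cdot\omega=s\}$ is $\psi'(s)$.

Helgason's support theorem states that a Schwartz function whose integrals vanish over all hyperplanes missing a closed ball is supported in that ball. So $h$ is supported in $\{|q|\le4\}$. Set $h_{\alpha j}=\partial^\alpha h$. Its integral over $\{q\cdot\omega<s\}$ is $\omega^\alpha\psi^{(|\alpha|)}(s)$. This equals $\omega^\alpha s^j$ for $|s|\le3$ and zero for $s\ge4$.

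Finally, put $m=|\alpha|+n+2$. Fourier inversion and the Leibniz rule give
$$\|h_{\alpha j}\|_\infty\le C_1\int_0^\infty r^{|\alpha|+n}|\hat\psi(r)|\,dr\le C_1\big(\|\psi\|_1+\|\psi^{(m)}\|_1\big)\le C_2\,\frac{j!}{k!}\,4^k\big((1+C_0)k\big)^m.$$
Since $j!\,k^{|\alpha|}/k!\le k^k/k!\le e^k$, the right side is at most $C^k$ for a suitable $C$. □

*Proof of Theorem 5.*

*Necessity.* Suppose $H$ is indefinite and the preference is admissible on a ball around $z$. Use coordinates $z+\xi+t\mathbf 1$ with $\xi\perp\nabla u(z)$. For $c$ near $u(z)$, the surface $\{u=c\}$ is locally the graph of an analytic function over a fixed small ball $D$. Its Hessian at zero is indefinite. By Lemmas 2 and 3, the function is convex or concave on each chord. By Lemma 4, its graph lies on a quadric.

*Sufficiency of condition 2.* Let $P_c$ be a quadratic polynomial vanishing on the graph of level $c$ over $D$. No open piece of this graph is planar, so $P_c$ is irreducible. It is unique up to scale, because two nonproportional irreducible polynomials cannot share a hypersurface of zeros.

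Consider the quadratic form that assigns to each polynomial $P$ of degree at most two the integral of $P^2$ over this graph. It depends smoothly on $c$, and its kernel is the line spanned by $P_c$. We may therefore choose $P_c$ smoothly in $c$.

The gradient of $P_{u(z)}$ at $z$ is nonzero. Otherwise this polynomial would be a quadratic form in $x-z$ vanishing on the tangent hyperplane, and so would be reducible. Scale the family so that this gradient is $\nabla u(z)$, and put $\pi(x)=\nabla P_c(x)$ with $c=u(x)$. If $u(x)=u(y)=c$, then
$$(\pi(x)+\pi(y))\cdot(x-y)=2\big(P_c(x)-P_c(y)\big)=0.$$
By Hadamard's lemma, near $(z,z)$ the left side equals $(u(x)-u(y))\,k(x,y)$ for a smooth function $k$. Differentiating in $x$ gives $k(z,z)=2$. Lemma 5 now applies on a small neighborhood of $z$, with $r=\frac12\min_i\partial_iu(z)$.

*Sufficiency of condition 1.* A family satisfying (3) for $-u(2z-x)$ yields one for $u$ by reflection through $z$. So we may assume that $H$ is negative definite.

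*Step 1: rescaling.* Normalize $u(z)=0$ and $\nabla u(z)\cdot\mathbf 1=1$. Choose a linear isomorphism $L:\mathbb R^n\to\nabla u(z)^\perp$ with $H(L\xi)=-2|\xi|^2$. From now on, identify $x=(\xi,t)$ with the bundle $z+\varepsilon L\xi+\varepsilon^2t\mathbf 1$. In these coordinates $u/\varepsilon^2$ becomes
$$U(\xi,t)=t-\xi\cdot\xi+R(\xi,t),$$
where $R$ is holomorphic and tends to zero uniformly on compact subsets of $\mathbb C^K$ as $\varepsilon\to0$. Let $\Omega=\{|\xi|<1,\ |t|<1\}$.

For $q\in\mathbb R^n$, the linear function $t-q\cdot\xi$ corresponds to a price $\nabla u(z)+O(\varepsilon|q|)$. For small $\varepsilon$, this price is strictly positive whenever $|q|\le9$. We will specify $\nu_x$ by a density of $q$ on that ball.

*Step 2: distance to the indifferent bundle.* For $x=(\xi,t)\in\Omega$, consider the following equation in $\tau$:
$$\tau=s-2\xi\cdot\omega+\frac{R(x+\tau(\omega,s))-R(x)}{\tau}.\tag{8}$$
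The quotient extends holomorphically to $\tau=0$. Let $(\omega,s)$ range over the complex polydisc of radius $2C$. For small $\varepsilon$, the contraction principle gives a unique solution $T_x(\omega,s)$ within distance one of $s-2\xi\cdot\omega$.

This solution is holomorphic and odd in $(\omega,s)$, real at real arguments, and continuous in $x$. It converges uniformly to $s-2\xi\cdot\omega$ as $\varepsilon\to0$. For a real unit vector $\omega$ and $|s|\le3$, we have $|T_x|\le6$, and (8) says that $T_x$ is a zero of
$$\tau\mapsto\frac{U(x+\tau(\omega,s))-U(x)}{\tau}.\tag{9}$$

*Step 3: prices.* Start with the probability density proportional to $(49-|q-2\xi|^2)_+^{(n-1)/2}$. It is supported in $\{|q|\le9\}$, and it is bounded away from zero on $\{|q|\le4\}$ uniformly in $x$. Its centered one-dimensional marginals are proportional to $(49-s^2)_+^{n-1}$. For $|\omega|=1$ and $|s|\le3$, it therefore gives the half-space $\{q\cdot\omega<s\}$ mass $\frac12+\Psi(s-2\xi\cdot\omega)$. Here $\Psi$ is an odd polynomial, strictly increasing on $[-7,7]$.

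Expand
$$\Psi(T_x(\omega,s))-\Psi(s-2\xi\cdot\omega)=\sum a_{\alpha j}(x)\,\omega^\alpha s^j.$$
Only terms of odd degree appear. Cauchy's estimates give $|a_{\alpha j}(x)|\le\delta(2C)^{-|\alpha|-j}$, where $\delta\to0$ as $\varepsilon\to0$. By Lemma 8, the series $\sum a_{\alpha j}(x)h_{\alpha j}$ converges uniformly and is bounded by $2^K\delta$.

For small $\varepsilon$, adding this series to the starting density gives a probability density. The resulting distribution satisfies
$$\nu_x\{q\cdot\omega<s\}=\tfrac12+\Psi(T_x(\omega,s))\qquad\text{for }|\omega|=1,\ |s|\le3.\tag{10}$$

*Step 4: reliability.* Let $x,y\in\Omega$ with $y\succ x$. If they have the same $\xi$-coordinate, then $y$ dominates $x$ and (3) is immediate. Otherwise write $y=x+\lambda(\omega,s)$ with $|\omega|=1$ and $0<\lambda<2$. Then $y$ costs more than $x$ exactly when $q\cdot\omega<s$.

Suppose $|s|\le3$. For small $\varepsilon$, the function $\tau\mapsto U(x+\tau(\omega,s))$ is strictly concave on $[-8,8]$, for all such $x$, $\omega$, and $s$. The quotient (9) is thus strictly decreasing. It is positive at $\tau=\lambda$, so $T_x>\lambda$. The corresponding quotient at $y$ is positive at $\tau=-\lambda$, so $T_y>-\lambda$. Hence $T_x+T_y>0$, and (10) gives (3).

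Suppose $|s|>3$. On $\Omega$, the gradient of $U$ is uniformly close to $(-2\xi,1)$. The derivative of $U$ along the segment from $x$ to $y$ therefore has the sign of $s$, so $s>3$. For small $\varepsilon$, both $T_x(\omega,3)$ and $T_y(\omega,3)$ are positive. By (10), each of $\nu_x$ and $\nu_y$ gives $\{q\cdot\omega<s\}$ probability above one half, which proves (3). □
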